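# A Short Proof of the Finite-Sample Risk Bounds for Learning a Single ReLU Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zou, Chen, Braverman, Gu and Kakade (2023) proved dimension-free upper and lower risk bounds for the last iterate of GLM-tron in ReLU regression. Their proof compares the covariance of the iterates with that of SGD in linear regression, and then invokes an operator analysis developed over two earlier papers. We give a short proof that relies on none of this work. The main step is an elementary lemma about scalar recursions, proved by looking at the suffix of iterations on which the average gradient noise is largest. The lemma holds for every sufficiently small sequence of stepsizes and loses no logarithmic factor. We recover the upper and lower bounds over their full stepsize ranges. The same lemma proves the misspecified bound, with two of its terms removed.

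## 1 Introduction

A model with more parameters than samples can generalize when the spectrum of the data covariance decays quickly. For linear regression trained by stochastic gradient descent (SGD), this is quantified by instance-wise risk bounds (Zou et al., 2021; Wu et al., 2022a,b). Wu et al. (2023) obtained bounds of the same kind for a single ReLU neuron. Their statements are compact, but a complete proof has to be assembled from three papers. We give a direct one.

**High-Dimensional ReLU Regression.** Let $x$ be a random vector in a separable Hilbert space, let $y$ be a real response, and let $\phi(z):=\max\{z,0\}$. The risk of a parameter $w$ is
$$\mathcal R(w):=\mathbb E\big(\phi(x^\top w)-y\big)^2 .$$
From a fixed $w_0$ and i.i.d. samples $(x_t,y_t)_{t=1}^N$, GLM-tron computes
$$w_t=w_{t-1}-\gamma_t\big(\phi(x_t^\top w_{t-1})-y_t\big)x_t,\qquad t=1,\dots,N. \tag{1}$$
The stepsize is halved every $K$ steps:
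$$\gamma_t=\gamma_0\,2^{-\lfloor t/K\rfloor},\qquad K:=N_{\rm eff}:=N/\log_2N. \tag{2}$$
Rounding $K$ to an integer in either direction makes no difference (Appendix C).

**Contribution 1 (Well-Specified Setting).** We reprove the main theorem of Wu et al. (2023), their Theorem 4.7, which bounds the excess risk from above and below for hypercontractive data. Appendices A.1–A.5 contain the whole proof. Their theorem for symmetric Bernoulli data takes a few more lines.

**Contribution 2 (Misspecified Setting).** The same argument gives their Theorem 5.2. It also removes $\alpha(\mathrm{OPT}+\|w_*\|_H^2)$ from the coefficient of the variance term.

**Contribution 3 (Techniques).** The gradient noise grows with the current risk, and in turn it raises the later risk. We control this feedback by one extremal choice (Lemma 4.4). It replaces the operators on matrices, the separate bias and variance processes, and the phase-by-phase analysis of the bias process.

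**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the assumptions. Sections 4 and 5 state the results, Section 6 explains the idea, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

**GLM-Tron.** The algorithm comes from Kalai and Sastry (2009) and Kakade et al. (2011). To our knowledge, the only earlier proof of the bounds considered here is that of Wu et al. (2023). It expands the update according to the signs of $x^\top w_{t-1}$ and $x^\top w_*$, derives matrix inequalities, and applies Corollary 3.4 of Wu et al. (2022b). We start instead from the fact that, for symmetric data, the expected update is affine in the parameter. That fact is known: it underlies the Convotron analysis of Goel et al. (2018).

**SGD in Linear Regression.** Building on Jain et al. (2017), Ge et al. (2019) and Zou et al. (2021), Wu et al. (2022a) treated geometric stepsize decay by a multi-phase operator analysis. Their result loses a logarithm in the admissible stepsize and in the bias. Wu et al. (2022b) removed it. Lemmas 4.4 and 4.5 replace what is needed from these papers. Lemma 4.5(A) is, up to constants, an estimate of Wu et al. (2022a), which we prove without summing over epochs. Inequality (11) is the scalar form of the crude variance bound of Jain et al. (2017) and Ge et al. (2019).

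**Scalar Recursions.** Writing an iterate as its mean plus a sum of martingale differences is classical (e.g., Ying and Pontil, 2008). Closed scalar recursions for the risk appear in Varre et al. (2021) and Paquette et al. (2021). Wu et al. (2023) track the diagonal of the covariance in their misspecified analysis. We claim no novelty for these reductions.

The closest recent analyses concern linear regression and do not give the bounds proved here. Meterez et al. (2025) use the diagonal to simplify the upper bound for averaged SGD with a constant stepsize. Wan and Fang (2026, Appendix A.3) control the feedback at a constant stepsize by a bound that is uniform in time; Section 6 explains why such a bound is too weak for our purpose. Li et al. (2025, 2026) allow general schedules under power-law spectra. Zhao et al. (2026) obtain matching bounds for tail averaging under a feedback condition, which they verify for horizon-dependent stepsizes and for power-law spectra.

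The extremal choice in Lemma 4.4 is in the spirit of the rising sun lemma (Riesz, 1932). Suffix averages were used in a different way for last iterates by Shamir and Zhang (2013). We are not aware of an earlier version of the lemma.

## 3 Preliminaries

Let $H:=\mathbb E[xx^\top]$ have finite trace. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_1,e_2,\dots$. We write $z[i]:=z^\top e_i$ and $\|z\|_A^2:=z^\top Az$.

**Assumption 3.1 (Symmetricity conditions).** For every vector $v$,
$$\mathbb E\big[\operatorname{sgn}(x^\top v)\,xx^\top\big]=0,\qquad \mathbb E\big[\operatorname{sgn}(x^\top v)\,(x^\top v)^2xx^\top\big]=0 .$$

This is the case $u=v$ of Assumption 3.2 of Wu et al. (2023). It holds whenever $x$ and $-x$ have the same law. Our upper bounds use only the first identity.

**Assumption 3.2 (Hypercontractivity conditions).** We have $\mathbb E\|x\|^4<\infty$, and:

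- (A) for some $\alpha>0$ and all $u$, $\ \mathbb E[(x^\top u)^2xx^\top]\preceq\alpha\|u\|_H^2H$;
- (B) for some $\beta>0$ and all $u$, $\ \mathbb E[(x^\top u)^2xx^\top]-Huu^\top H\succeq\beta\|u\|_H^2H$.

These are their conditions for the matrix $uu^\top$. The two parts are invoked separately, each with the finite fourth moment. Taking $u=e_1$ shows that $\alpha\ge1$.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Given a reference parameter $w_*$, put
$$u_t:=w_t-w_*,\qquad \epsilon:=y-\phi(x^\top w_*),\qquad r_t:=\mathbb E\|u_t\|_H^2,\qquad c_{t,i}:=\operatorname{Var}(u_t[i]).$$
For an index $k\ge0$, the bounds involve
$$b_t:=\Big\|\prod_{s=1}^t\Big(I-\frac{\gamma_s}2H\Big)u_0\Big\|_H^2,\qquad D_{\rm eff}(k):=k+K^2\gamma_0^2\sum_{i>k}\lambda_i^2,$$
and the matrices $I_{0:k}:=\sum_{i\le k}e_ie_i^\top$ and $H_{k:\infty}:=\sum_{i>k}\lambda_ie_ie_i^\top$. Let $k^*:=\max\{k:\lambda_k\ge1/(K\gamma_0)\}$, with $\max\emptyset:=0$.

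## 4 Well-Specified ReLU Regression

**Assumption 4.1 (Well-specified noise).** For some $w_*$, the noise $\epsilon$ is square integrable, $\mathbb E[\epsilon\mid x]=0$, and $\mathbb E[\epsilon^2xx^\top]=\sigma^2H$.

Wu et al. (2023) define $\sigma^2$ as $\mathbb E\epsilon^2$. They do not list the identity $\mathbb E[\epsilon^2xx^\top]=\sigma^2H$, but they use it in proving their Lemma 4.3. We state it because both bounds are false without such a condition (Appendix C). Our upper bounds need only "$\preceq$". Our lower bounds need only "$\succeq$" and $\mathbb E[\epsilon^2\|x\|^2]<\infty$.

**Excess Risk Landscape.** The following lemma is all we need to know about the ReLU.

**Lemma 4.2 (ReLU increments).** *Let Assumption 3.1 hold and $\mathbb E\|x\|^4<\infty$. For any $w,w_*$, put $u:=w-w_*$ and $\delta:=\phi(x^\top w)-\phi(x^\top w_*)$. Then:*

- *(A) $|\delta|\le|x^\top u|$ and $\mathbb E[\delta x]=\frac12Hu$;*
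- *(B) $\mathbb E\delta^2\ge\frac14\|u\|_H^2$, and $\mathbb E[\delta^2x[i]^2]\ge\frac14\mathbb E[(x^\top u)^2x[i]^2]$ for every $i$.*

Under Assumption 4.1, the excess risk $\Delta(w):=\mathcal R(w)-\mathcal R(w_*)$ equals $\mathbb E\delta^2$. Hence, as in Wu et al. (2023),
$$r_N/4\le\mathbb E\Delta(w_N)\le r_N. \tag{3}$$

**Scalar Recursions.** Put $q_t(\lambda):=(1-\gamma_t\lambda/2)^2$, and define
$$\psi_0(\lambda):=0,\qquad \psi_t(\lambda):=q_t(\lambda)\psi_{t-1}(\lambda)+\gamma_t^2\lambda .$$
Thus $\psi_t(\lambda)$ is the variance that noise of unit level produces along an eigenvector with eigenvalue $\lambda$.

**Lemma 4.3 (Variance recursion).** *Let Assumptions 3.1 and 4.1 hold and $\mathbb E\|x\|^4<\infty$. Then $r_t=b_t+\sum_i\lambda_ic_{t,i}<\infty$. Moreover:*

- *(A) under Assumption 3.2(A), $\ c_{t,i}\le q_t(\lambda_i)c_{t-1,i}+\gamma_t^2\lambda_i(\sigma^2+\alpha r_{t-1})$;*
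- *(B) under Assumption 3.2(B), $\ c_{t,i}\ge q_t(\lambda_i)c_{t-1,i}+\gamma_t^2\lambda_i(\sigma^2+\beta r_{t-1}/4)$.*

**A Key Lemma.** For $0\le n<N$, define the weighted suffix average of a sequence $(z_t)$ by
$$\operatorname{Avg}_n(z_t):=\frac{\sum_{t=n+1}^N\gamma_t^2z_t}{\sum_{t=n+1}^N\gamma_t^2}.$$

**Lemma 4.4 (Feedback lemma).** *Let $\gamma_1,\dots,\gamma_N\in(0,\gamma_0]$ be arbitrary, where $\alpha\ge1$ and $\alpha\gamma_0\operatorname{tr}(H)\le1/4$. Let $f_1\ge\dots\ge f_N\ge0$. Suppose that nonnegative real numbers $c_{t,i}$ and $\nu_t$ satisfy $c_{0,i}=0$ and, for $1\le t\le N$,*
$$c_{t,i}\le q_t(\lambda_i)c_{t-1,i}+\gamma_t^2\lambda_i\nu_t,\qquad \nu_t\le f_t+\alpha\sum_i\lambda_ic_{t-1,i}. \tag{4}$$
*Then $c_{N,i}\le3\operatorname{Avg}_0(f_t)\,\psi_N(\lambda_i)$ for every $i$.*

The particular schedule (2) enters only through the next lemma.

**Lemma 4.5 (Geometric stepsizes).** *Consider (2) with $N>100$. Let $0<\gamma_0\lambda\le1$, $\mu:=\min\{1,K\gamma_0\lambda\}$ and $Q_t:=\prod_{s=1}^tq_s(\lambda)$. Then:*

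- *(A) $\mu^2/(2048K)\le\lambda\psi_N(\lambda)\le9\mu^2/K$;*
- *(B) $\operatorname{Avg}_0(\lambda Q_{t-1})\le24\min\{\lambda,\,1/(K\gamma_0)\}$;*
- *(C) $Q_N\ge1/64$ if $K\gamma_0\lambda\le1$.*

### 4.1 Symmetric Bernoulli Distributions

For these data the coordinates do not interact, so Lemma 4.4 is not needed.

**Theorem 4.6 (Theorem 4.5 of Wu et al., 2023).** *Let $\mathbb P\{x=e_i\}=\mathbb P\{x=-e_i\}=\lambda_i/2$, where $\sum_i\lambda_i=1$, and let Assumption 4.1 hold. Run (1)–(2) with $N>100$ and $\gamma_0<1/2$. Then for every $k\ge0$,*
$$\|u_0\|^2_{\prod_{t=1}^N(I-\gamma_tH)H}+\sigma^2\frac{D_{\rm eff}(k^*)}{N_{\rm eff}}\ \lesssim\ \mathbb E\Delta(w_N)\ \lesssim\ \|u_0\|^2_{\prod_{t=1}^N(I-\frac{\gamma_t}2H)H}+\sigma^2\frac{D_{\rm eff}(k)}{N_{\rm eff}}.$$

### 4.2 Hypercontractive Distributions

The main theorem is the following.

**Theorem 4.7 (Theorem 4.7 of Wu et al., 2023).** *Let Assumptions 3.1 and 4.1 hold, and run (1)–(2) with $N>100$.*

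*(A) Under Assumption 3.2(A), if $\gamma_0<1/(4\alpha\operatorname{tr}(H))$, then for every $k\ge0$,*
$$\mathbb E\Delta(w_N)\lesssim b_N+\Big(\alpha\|u_0\|^2_{\frac{I_{0:k}}{N_{\rm eff}\gamma_0}+H_{k:\infty}}+\sigma^2\Big)\frac{D_{\rm eff}(k)}{N_{\rm eff}}.$$

*(B) Under Assumption 3.2(B), if $\gamma_0<1/\lambda_1$, then*
$$\mathbb E\Delta(w_N)\gtrsim b_N+\Big(\beta\|u_0\|^2_{H_{k^*:\infty}}+\sigma^2\Big)\frac{D_{\rm eff}(k^*)}{N_{\rm eff}}.$$

**Other Stepsizes.** Put $V:=\sum_i\lambda_i\psi_N(\lambda_i)$. Under the respective hypotheses of (A) and (B), the proof shows that
$$\mathbb E\Delta(w_N)\le b_N+3\big(\sigma^2+\alpha\operatorname{Avg}_0(b_{t-1})\big)V, \tag{5}$$
$$4\,\mathbb E\Delta(w_N)\ge b_N+\big(\sigma^2+\beta b_N/4\big)V. \tag{6}$$
Both hold for every deterministic schedule in $(0,\gamma_0]$, monotone or not.

## 5 Misspecified ReLU Regression

**Assumption 5.1 (Misspecified noise).** Some minimizer $w_*$ of $\mathcal R$ satisfies $\mathbb E[\epsilon^2xx^\top]\preceq\sigma^2H$. We write $\mathrm{OPT}:=\mathcal R(w_*)=\mathbb E\epsilon^2<\infty$.

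**Theorem 5.2.** *Let Assumptions 3.1, 3.2(A) and 5.1 hold. Run (1)–(2) with $N>100$ and $\gamma_0<1/(8\alpha\operatorname{tr}(H))$. Then for every $k\ge0$,*
$$\mathbb E\mathcal R(w_N)\lesssim\mathrm{OPT}+b_N+\Big(\alpha\|u_0\|^2_{\frac{I_{0:k}}{N_{\rm eff}\gamma_0}+H_{k:\infty}}+\sigma^2\Big)\frac{D_{\rm eff}(k)}{N_{\rm eff}}.$$

This implies Theorem 5.2 of Wu et al. (2023), in which the parenthesis also contains $\alpha(\mathrm{OPT}+\|w_*\|_H^2)$.

## 6 Proof Sketch

**Well-Specified Setting.** Write $\phi(z)=(z+|z|)/2$. By symmetry, the term $|z|$ contributes nothing to the expected update. The mean of $u_t$ therefore follows gradient descent on a quadratic, and each coordinate has a scalar variance recursion. The lower bound follows by inserting $r_{t-1}\ge b_N$ into that recursion.

For the upper bound we must control the noise level $\nu_t=\sigma^2+\alpha r_{t-1}$. Replacing it by $\max_t\nu_t$ costs $\alpha\|u_0\|_H^2$. This can exceed the coefficient in Theorem 4.7(A) by a factor of $K\gamma_0\lambda_1$.

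However, earlier noise is damped more than later noise. So $\nu_t$ may be replaced by its largest *suffix average* $R$. On the suffix that attains $R$, each coordinate inherits a variance of at most $\frac43\gamma_0R$, and gains at most $\frac43\gamma_0R$ on average. Feeding this back gives $R\le\operatorname{Avg}_0(f_t)+\frac23R$, where $f_t=\sigma^2+\alpha b_{t-1}$.

**Misspecified Setting.** Misspecification adds the constant drift $\mathbb E[\epsilon x]$. This moves the mean by at most $2\sqrt{\mathrm{OPT}}$ in the $H$-norm, and the same lemma bounds the variance.

## 7 Conclusion

The risk bounds for GLM-tron follow from the linearity of the expected update, one extremal argument for the noise feedback, and a one-dimensional estimate for the schedule. The first two steps do not depend on the form of the schedule. To treat another schedule, it is enough to estimate the deterministic quantities in (5) and (6).

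## Appendix A. Well-Specified Setting

### A.1 Proof of Lemma 4.2

Since $\phi$ is 1-Lipschitz, $|\delta|\le|x^\top u|$. Write
$$2\delta=x^\top u+\rho,\qquad \rho:=|x^\top w|-|x^\top w_*|. \tag{7}$$
Multiplying the first identity of Assumption 3.1 by $v$ gives $\mathbb E[|x^\top v|\,x]=0$ for all $v$. Hence $\mathbb E[\rho x]=0$, which proves (A).

The second identity gives $\mathbb E[(x^\top v)|x^\top v|\,x[i]^2]=0$ for all $v$. Differentiate in $v$ along $u$. Dominated convergence applies because $\mathbb E\|x\|^4<\infty$, and we get $\mathbb E[|x^\top v|(x^\top u)x[i]^2]=0$. Taking $v=w$ and $v=w_*$ shows that $\mathbb E[\rho\,(x^\top u)x[i]^2]=0$. We also have $\mathbb E[\rho\,x^\top u]=0$.

By (7), $4\delta^2\ge(x^\top u)^2+2\rho\,x^\top u$. Taking expectations with weight $1$ and with weight $x[i]^2$ proves (B). ∎

### A.2 Proof of Lemma 4.3

Let $\delta_t:=\phi(x_t^\top w_{t-1})-\phi(x_t^\top w_*)$, $\epsilon_t:=y_t-\phi(x_t^\top w_*)$ and $g_t:=(\delta_t-\epsilon_t)x_t$. Then $u_t=u_{t-1}-\gamma_tg_t$. Since $\|g_t\|\le\|x_t\|^2\|u_{t-1}\|+|\epsilon_t|\|x_t\|$, independence and induction give $\mathbb E\|u_t\|^2<\infty$.

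Let $\mathbb E_t$ and $\operatorname{Var}_t$ be conditional on the first $t-1$ samples, and put $a:=\mathbb E[\epsilon x]$. By Lemma 4.2(A),
$$\mathbb E_tu_t=\Big(I-\frac{\gamma_t}2H\Big)u_{t-1}+\gamma_ta. \tag{8}$$
The law of total variance and the definition of $r_t$ now give
$$c_{t,i}=q_t(\lambda_i)c_{t-1,i}+\gamma_t^2\,\mathbb E\operatorname{Var}_t(g_t[i]),\qquad r_t=\|\mathbb Eu_t\|_H^2+\sum_i\lambda_ic_{t,i}. \tag{9}$$

So far we have not used $\mathbb E[\epsilon\mid x]=0$. It implies $a=0$, so that $\|\mathbb Eu_t\|_H^2=b_t$. It also removes the cross term in $\mathbb E_tg_t[i]^2$, so that
$$\operatorname{Var}_t(g_t[i])=\sigma^2\lambda_i+\Big(\mathbb E_t\big[\delta_t^2x_t[i]^2\big]-\tfrac14\lambda_i^2u_{t-1}[i]^2\Big).$$
The parenthesis is at most $\alpha\lambda_i\|u_{t-1}\|_H^2$ by Lemma 4.2(A) and Assumption 3.2(A). It is at least $\frac\beta4\lambda_i\|u_{t-1}\|_H^2$ by Lemma 4.2(B) and Assumption 3.2(B). Substituting into (9) proves both parts. ∎

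### A.3 Proof of Lemma 4.4

Choose $n\in\{0,\dots,N-1\}$ to maximize $\operatorname{Avg}_n(\nu_t)$, and call the maximum $R$. Then
$$Z_t:=\sum_{s=t+1}^N\gamma_s^2(R-\nu_s)\ge0\quad(0\le t\le N),\qquad Z_n=Z_N=0 .$$
Fix $i$ and drop it from the notation. Since $\gamma_t\lambda\le1$, we have $0\le q_t\le1-\frac34\gamma_t\lambda$.

**Comparison with Constant Noise.** We claim that
$$c_t\le R\psi_t+\lambda Z_t. \tag{10}$$
This holds at $t=0$. If it holds at $t-1$, then
$$c_t\le Rq_t\psi_{t-1}+\lambda(Z_{t-1}+\gamma_t^2\nu_t)=Rq_t\psi_{t-1}+\lambda(Z_t+\gamma_t^2R)=R\psi_t+\lambda Z_t .$$
Also $\psi_t\le(1-\frac34\gamma_t\lambda)\psi_{t-1}+\gamma_0\gamma_t\lambda$, so induction gives
$$\psi_t\le\tfrac43\gamma_0. \tag{11}$$
Taking $t=N$ and $t=n$ in (10), we obtain $c_N\le R\psi_N$ and $c_n\le\frac43\gamma_0R$. It remains to show that $R\le3\operatorname{Avg}_0(f_t)$.

**The Extremal Suffix.** For $t\ge n$, let $d_t:=\max\{c_t-c_n,0\}$. Then $d_n=0$. Since $q_tc_n\le c_n$, the first inequality in (4) gives
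$$d_t\le\big(1-\tfrac34\gamma_t\lambda\big)d_{t-1}+\gamma_t^2\lambda\nu_t\qquad(t>n).$$
Summing over $t>n$ and dividing by $\lambda$ yields $\frac34\sum_{t>n}\gamma_td_{t-1}\le\sum_{t>n}\gamma_t^2\nu_t$. As $\gamma_t^2\le\gamma_0\gamma_t$, it follows that $\operatorname{Avg}_n(d_{t-1})\le\frac43\gamma_0R$. Therefore
$$\operatorname{Avg}_n(c_{t-1})\le c_n+\operatorname{Avg}_n(d_{t-1})\le\tfrac83\gamma_0R .$$

This holds for every $i$. Apply $\operatorname{Avg}_n$ to the second inequality in (4). Since $(f_t)$ is non-increasing,
$$R\le\operatorname{Avg}_n(f_t)+\tfrac83\alpha\gamma_0\operatorname{tr}(H)R\le\operatorname{Avg}_0(f_t)+\tfrac23R .$$
Thus $R\le3\operatorname{Avg}_0(f_t)$. ∎

### A.4 Proof of Lemma 4.5

For $N>100$ we have $K\ge1$ and $2^{N/K}\ge4K$. Also $\gamma_02^{-t/K}\le\gamma_t\le2\gamma_02^{-t/K}$. The schedule therefore has three properties:

- (P1) $\gamma_s/2\le\gamma_t\le\gamma_s$ for $s\le t\le s+K$, directly from (2);
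- (P2) $\sum_{t>s}\gamma_t\le2\gamma_0\int_s^\infty2^{-z/K}dz\le3K\gamma_s$;
- (P3) $\gamma_s\le4\gamma_02^{-N/K}\le\gamma_0/K$ for $s\ge N-K$.

Let $L:=\lfloor K\rfloor\ge K/2$, and put
$$p_s:=\prod_{t=s+1}^N(1-\gamma_t\lambda/2),\qquad \pi_s:=\gamma_s\lambda p_s=2(p_s-p_{s-1}).$$
Unrolling the definition of $\psi$ gives $\lambda\psi_N(\lambda)=\sum_{s=1}^N\pi_s^2$. By telescoping and (P2),
$$\sum_{s=1}^N\pi_s=2(1-p_0)\le\min\{2,\,3K\gamma_0\lambda\}\le3\mu. \tag{12}$$

**Upper Bound in (A).** If $s\ge N-K$, then $\pi_s\le1/K$ by (P3). Otherwise, apply (P1) to the next $L$ steps:
$$\pi_s\le\gamma_s\lambda\,e^{-L\gamma_s\lambda/4}\le\frac4{eL}\le\frac3K .$$
Since also $\pi_s\le\gamma_0\lambda$, we have $\max_s\pi_s\le3\mu/K$. Multiplying by (12) gives $\sum_s\pi_s^2\le9\mu^2/K$.

**Lower Bound in (A), and (C).** Let $s\ge0$ be the first index with $K\gamma_s\lambda\le1$. By (P3), $s\le N-L$. Moreover $K\gamma_s\lambda\ge\mu/2$: this is immediate if $s=0$, and otherwise follows from $\gamma_s\ge\gamma_{s-1}/2$.

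Since $1-z/2\ge2^{-z}$ on $[0,1]$, (P2) gives $p_s\ge2^{-3K\gamma_s\lambda}\ge1/8$. For $s<t\le s+L$ we have $p_t\ge p_s$ and $\gamma_t\ge\gamma_s/2$, so $\pi_t\ge\mu/(32K)$. These $L$ terms give $\sum_t\pi_t^2\ge\mu^2/(2048K)$.

If $K\gamma_0\lambda\le1$, then $s=0$ and $Q_N=p_0^2\ge1/64$, which is (C).

**Part (B).** By (P1), $\sum_{t=1}^N\gamma_t^2\ge L\gamma_0^2/4\ge K\gamma_0^2/8$. By telescoping and (12),
$$\sum_{t=1}^N\gamma_t^2\lambda Q_{t-1}\le\gamma_0\sum_{t=1}^N\gamma_t\lambda\prod_{s=1}^{t-1}(1-\gamma_s\lambda/2)=2\gamma_0(1-p_0)\le3\gamma_0\mu .$$
The ratio is at most $24\mu/(K\gamma_0)=24\min\{\lambda,1/(K\gamma_0)\}$. ∎

### A.5 Proof of Theorem 4.7

In both parts $\gamma_0\lambda_1\le1$, so $(b_t)$ is non-increasing and Lemma 4.5 applies to every $\lambda_i$. The sum $\sum_i\min\{1,K\gamma_0\lambda_i\}^2$ equals $D_{\rm eff}(k^*)$ and is at most $D_{\rm eff}(k)$ for every $k$. Summing the three parts of Lemma 4.5 over the coordinates gives
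$$\frac{D_{\rm eff}(k^*)}{2048K}\le V\le\frac{9D_{\rm eff}(k)}K,\qquad \operatorname{Avg}_0(b_{t-1})\le24\|u_0\|^2_{\frac{I_{0:k}}{K\gamma_0}+H_{k:\infty}},\qquad b_N\ge\frac{\|u_0\|^2_{H_{k^*:\infty}}}{64}. \tag{13}$$

**Upper Bound.** By Lemma 4.3(A), the inequalities (4) hold with $\nu_t=\sigma^2+\alpha r_{t-1}$ and $f_t=\sigma^2+\alpha b_{t-1}$. Lemma 4.4 gives $r_N\le b_N+3\operatorname{Avg}_0(f_t)V$. By (3) this proves (5), and (13) turns (5) into (A).

**Lower Bound.** We have $r_{t-1}\ge b_{t-1}\ge b_N$. Lemma 4.3(B) and induction give $c_{N,i}\ge(\sigma^2+\beta b_N/4)\psi_N(\lambda_i)$. By (3) this proves (6), and (13) turns (6) into (B). ∎

### A.6 Proof of Theorem 4.6

The data are bounded and symmetric, so Lemma 4.2 applies. Fix $i$, and put $\lambda:=\lambda_i$ and $m_t:=\mathbb Eu_t[i]^2$. Squaring the update gives
$$m_t=(1-\gamma_t\lambda)m_{t-1}+\gamma_t^2\,\mathbb E\big[\delta_t^2x_t[i]^2\big]+\gamma_t^2\lambda\sigma^2 .$$
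The expectation lies between $0$ and $\mathbb E[(x_t^\top u_{t-1})^2x_t[i]^2]=\lambda m_{t-1}$. Since $\gamma_t<1/2$,
$$(1-\gamma_t\lambda)m_{t-1}\le m_t-\gamma_t^2\lambda\sigma^2\le(1-\gamma_t\lambda/2)m_{t-1}.$$
Unroll both inequalities. In the noise terms use $1-z\ge(1-z)^2$ and $1-z/2\le(1-z/4)^2$, valid on $[0,1]$. This gives
$$m_0\prod_{t=1}^N(1-\gamma_t\lambda)+\frac{\sigma^2}2\psi_N(2\lambda)\le m_N\le m_0\prod_{t=1}^N\Big(1-\frac{\gamma_t\lambda}2\Big)+2\sigma^2\psi_N(\lambda/2).$$
Lemma 4.5(A) applies at $2\lambda$ and at $\lambda/2$, because $2\gamma_0\lambda\le1$. Multiply by $\lambda$, sum over $i$, and use (3). ∎

## Appendix B. Misspecified Setting

**Proof of Theorem 5.2.** Identities (8) and (9) remain valid. The variables $x[i]/\sqrt{\lambda_i}$ are orthonormal in $L^2$, so Bessel's inequality gives $\sum_ia[i]^2/\lambda_i\le\mathrm{OPT}$. (Wu et al. (2023) use this bound too.) Taking expectations in (8) and solving,
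$$\mathbb Eu_t[i]=P_{t,i}\,u_0[i]+(1-P_{t,i})\frac{2a[i]}{\lambda_i},\qquad P_{t,i}:=\prod_{s=1}^t\Big(1-\frac{\gamma_s\lambda_i}2\Big)\in[0,1].$$
Hence $\|\mathbb Eu_t\|_H^2\le2b_t+8\,\mathrm{OPT}$. Moreover,
$$\operatorname{Var}_t(g_t[i])\le2\,\mathbb E_t\big[(\epsilon_t^2+\delta_t^2)x_t[i]^2\big]\le2\lambda_i\big(\sigma^2+\alpha\|u_{t-1}\|_H^2\big).$$
By (9), the hypotheses of Lemma 4.4 hold with $2\alpha$ in place of $\alpha$ and
$$\nu_t=2\sigma^2+2\alpha r_{t-1},\qquad f_t=2\sigma^2+4\alpha b_{t-1}+16\alpha\,\mathrm{OPT}.$$
Thus $r_N\le2b_N+8\,\mathrm{OPT}+3\operatorname{Avg}_0(f_t)V$. By (11), $\alpha V\le\frac43\alpha\gamma_0\operatorname{tr}(H)\le\frac16$, so
$$r_N\le16\,\mathrm{OPT}+2b_N+6\big(\sigma^2+2\alpha\operatorname{Avg}_0(b_{t-1})\big)V .$$
Finally, $\mathbb E\mathcal R(w_N)\le2\,\mathrm{OPT}+2r_N$ because $\phi$ is 1-Lipschitz. The deterministic estimates (13) complete the proof. ∎

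## Appendix C. Two Remarks on the Statement

**The Noise Condition.** Let $x\sim\mathcal N(0,1)$ in dimension one, $w_0=w_*$ and $\gamma_0<1/12$. For a set $S$ of positive probability and an independent uniform sign $\zeta$, take
$$\epsilon=\zeta\,\mathbf 1\{x\in S\}\big/\sqrt{\mathbb P\{x\in S\}} .$$
Then $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E\epsilon^2=1$, while Assumption 4.1 holds with $\sigma^2=\mathbb E[x^2\mid x\in S]$. By Theorem 4.7, the excess risk is within absolute constants of $\mathbb E[x^2\mid x\in S]\,D_{\rm eff}(k^*)/K$. The conditional expectation can be made arbitrarily large or arbitrarily small by the choice of $S$. So neither bound can hold with $\sigma^2=\mathbb E\epsilon^2$ unless $\mathbb E[\epsilon^2xx^\top]$ is also constrained.

**Rounding the Epoch Length.** The proofs use only $K\ge1$ and $2^{N/K}\ge4K$. Let $\ell:=\log_2N$ with $N>100$, and let $1\le K\le N/\ell+1$. Then $N/K\ge\ell-\ell^2/N\ge\ell-\frac12$, so $2^{N/K}\ge0.7N\ge4K$. All results therefore also hold when the epoch length is $\lfloor N/\ell\rfloor$ or $\lceil N/\ell\rceil$.
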